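# Using the dimension-restricted $k$-nearest neighbor Delaunay polyhedron to recover a closed manifold: sharp limits on the dimension and on the number of neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample of size $n$ is drawn on a closed $\mathcal C^2$ submanifold of dimension $m\ge2$, with a density bounded above and away from zero. To recover its topology, Aaron proposed to restrict the Delaunay complex to the $m$-skeleton of its own $k$-nearest neighbor restriction. We determine when this works. For $k/\ln n\to\infty$, the estimator has a.a.s. the homotopy type of every such support if and only if $m=2$ and $k=o(n^{1/2})$, or $m=3$ and $k=o(n^{1/4}(\ln n)^{-3/4})$. On a convex hypersurface containing a cylinder, it is a.a.s. not homeomorphic to the support for any $k\ge\ln n$. When $m\ge4$, on every hypersurface with a non-umbilic point, it has a.a.s. at least $c\,n^{1-4/m}\ln n$ cavities, simultaneously for all $k\ge2m+4$. The positive part follows from a plug-in theorem for restricted Delaunay complexes, whose accuracy requirement is shown to be sharp.

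**Key Words:** Delaunay complex, support estimation, manifold reconstruction, slivers, lower bounds.

## 1 Introduction

We observe independent points $\mathcal X_n=\{X_1,\dots,X_n\}$ whose law is supported by an unknown $m$-dimensional manifold $S\subset\mathbb R^d$, with $m<d$. The goal is to build on these points a polyhedron with the topology of $S$.

Aaron [2, Section 3.4] proposed such a polyhedron. It needs no tangent spaces, no weights and no perturbation of the data. Her simulations suggest that it recognizes surfaces and that its simplices of excess dimension become negligible, but no topological result is proved for it. The present work finds exactly how far such a result can go.

### 1.1 Topology recognition when the support is known

For $\sigma\subset\mathcal X_n$, let $\operatorname{Vor}(\sigma)$ be the intersection of the Voronoi cells of the points of $\sigma$. A *Delaunay simplex* is an affinely independent $\sigma$ with $\operatorname{Vor}(\sigma)\neq\emptyset$.

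**Definition 1** (Restriction to a set). *For $W\subset\mathbb R^d$, $\mathcal N(W)$ is the complex of the nonempty sets $\sigma\subset\mathcal X_n$ such that $\operatorname{Vor}(\sigma)$ meets $W$.*

Edelsbrunner and Shah [10] proved that $\mathcal N(S)$ triangulates $S$ under their closed ball property. This holds for dense generic samples of a smooth surface in $\mathbb R^3$ (see [3], and [15] for recent constants). In higher dimension, density does not even guarantee the homotopy type [14]. The cause is the presence of nearly flat simplices, called slivers [8].

### 1.2 Topology recognition when the support is unknown

A suitable union of balls has the homotopy type of $S$ in every dimension [13], but it is not $m$-dimensional. Triangulations are obtained by weighting the points [7, 8], or under additional conditions on the shape of the simplices [4, 5]. For random samples, Aamari and Levrard [1] combine subsampling, tangent estimation and weights. Their estimator is isotopic to $S$ and has the minimax Hausdorff rate $(\ln n/n)^{2/m}$.

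The simplest statistical idea is different: replace $S$ in Definition 1 by a preliminary estimate. Aaron's estimator is of this kind. The above results do not apply to it, because her preliminary estimate has several sheets and is built from the same Delaunay complex.

### 1.3 The studied estimator

**Definition 2** (Plug-in polyhedron). *The complex $\mathcal G(W)$ consists of:*

1. *the Delaunay $m$-simplices that belong to $\mathcal N(W)$, and their faces;*
2. *by increasing dimension, the Delaunay simplices of dimension greater than $m$ all of whose facets have been kept.*

*Its polyhedron is denoted $G(W)$.*

**Definition 3** ([2, Definition 14]). *Let $\mathcal D_k$ be the set of Delaunay simplices whose edges all belong to the $k$-nearest neighbor graph. Let $K_k$ be the union of its simplices of dimension at most $m$. The estimator is $G_k=G(K_k)$, with complex $\mathcal G_k=\mathcal G(K_k)$.*

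The neighbor graph may be the mutual or the symmetric one. The behavior of $G_k$ turns out to be governed by
$$\mu_n(k)=n\left(\frac kn\right)^{4/m}\ell_n,\qquad \ell_n=\begin{cases}1&\text{if }m=2,\\ \ln n&\text{if }m\ge3.\end{cases}$$

Section 2 bounds the probability of a wrong homotopy type in terms of $\mu_n(k)$. Section 3 constructs supports on which $G_k$ has at least of order $\mu_n(k)$ cavities. To our knowledge, neither a guarantee nor an obstruction was previously known for the topology of $G_k$. The proofs are in the appendices.

### 1.4 Definitions and Notations

We write a.a.s. for "with probability tending to one", $\simeq$ for homotopy equivalence, and $b_m$ for the $m$-th Betti number modulo 2. By Alexander duality, $b_m$ of a compact polyhedron of $\mathbb R^{m+1}$ is its number of *cavities*, that is, of bounded components of its complement.

As in [2], $\rho_k$ is the proportion of the $m$-simplices of $\mathcal G_k$ that are facets of an $(m+1)$-simplex of $\mathcal G_k$.

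We put $\varepsilon=n^{-1/m}$. The positive constants $c$ and $C$ depend only on the law of the sample and may change from line to line. The size $n$ is always large enough.

## 2 Case when the homotopy type is preserved

### 2.1 Hypotheses

The first two hypotheses hold throughout the paper.

- **H1:** $S$ is a compact $\mathcal C^2$ submanifold of $\mathbb R^d$ without boundary, of dimension $m$, with $2\le m<d$.
- **H2:** the density $f$ on $S$ satisfies $0<\inf f\le\sup f<\infty$.

The third one concerns the number of neighbors.

- **H3:** a.a.s. every edge of $\mathcal N(S)$ belongs to the $k_n$-nearest neighbor graph.

By Lemma 2, **H3** holds when $k_n\ge C\ln n$. Explicit constants are given in [2, Property 3].

### 2.2 Restriction to a pilot estimate

**Definition 4** (Pilot). *A compact set $W$ is an $\eta$-pilot if all its points are within distance $\eta$ of $S$, and there is a continuous map $\gamma:S\to W$ with $|\gamma(x)-x|\le\sqrt\eta$ for all $x$.*

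A pilot need not be a manifold, and need not have the homotopy type of $S$.

**Theorem 1.** *Under **H1** and **H2** there are constants $A$ and $C$ with the following property. If $A(\ln n/n)^{2/m}\le\eta\le n^{-1/m}$, then with probability at least $1-Cn\eta^2\ell_n$,*
$$G(W)\simeq S\quad\text{for every $\eta$-pilot }W.$$

The pilot may therefore depend on the sample in any way. The required accuracy is $o((n\ell_n)^{-1/2})$, essentially the parametric rate. The minimax rate $(\ln n/n)^{2/m}$ meets this requirement precisely when $m\le3$.

### 2.3 Number of neighbors

**Theorem 2.** *Assume **H1**, **H2**, **H3** and $\ln n\le k_n=o(\sqrt n)$. Then:*

1. *$P(G_{k_n}\not\simeq S)\le C\mu_n(k_n)+o(1)$;*
2. *$\mathcal G_{k_n}$ has $O_P(n)$ simplices of dimension $m$, and $\rho_{k_n}=O_P\big((k_n/n)^{2/m}\big)$.*

So a logarithmic number of neighbors satisfying **H3** recovers the homotopy type of surfaces and 3-manifolds in any codimension. The second point proves the convergence $\rho_{k_n}\to0$ expected in [2].

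## 3 Case when the topology is lost

### 3.1 Hypotheses

We use one of the following hypotheses.

- **H4:** $d=m+1$, and at some point the principal curvatures of $S$ are not all equal.
- **H5:** $d=m+1$, and $S$ bounds a convex body and contains the cylinder $\mathbb S^{m-1}\times[-3,3]$.

Among smooth connected closed hypersurfaces, **H4** excludes only the round spheres. Embedding $\mathbb R^{m+1}$ in a larger space does not change $\mathcal G_k$, so the examples exist in every codimension.

### 3.2 An obstruction on every non-spherical hypersurface

**Theorem 3.** *Assume **H1**, **H2** and **H4**. The following hold simultaneously for all $k\ge2m+4$.*

1. *If $m=2$, then with probability bounded away from zero, $\mathcal G_k$ contains a tetrahedron.*
2. *If $m\ge3$, then a.a.s. $\mathcal G_k$ contains at least $c\,n^{1-2/m}$ disjoint $(m+1)$-simplices.*
3. *If $m\ge4$, then a.a.s. $b_m(G_k)\ge c\,n^{1-4/m}\ln n$.*

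A polyhedron containing an $(m+1)$-simplex is not homeomorphic to $S$. Since the statements are simultaneous in $k$, a data-driven choice in this range does not help.

The mechanism is the following. The set $K_k$ contains the boundary of each $(m+1)$-simplex of $\mathcal D_k$, but not its interior. A Voronoi vertex trapped in this interior produces an $(m+1)$-simplex of $\mathcal G_k$. A trapped Voronoi edge produces a cavity.

The logarithm comes from thin $m$-simplices: when $m\ge3$, each dyadic range of thickness contributes equally. It is this factor that makes the failure probability tend to one for $m=4$, even when $k$ is bounded.

### 3.3 The cylinder example

On a cylinder there are long Delaunay simplices, and the traps grow with $k$.

**Theorem 4.** *Assume **H1**, **H2**, **H5** and $\ln n\le k_n\le n^{1/m}\ln n$. The following hold simultaneously for all $k\ge k_n$.*

1. *A.a.s. $\mathcal G_k$ contains at least $c\,n(k_n/n)^{2/m}$ disjoint $(m+1)$-simplices.*
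2. *If $\mu_n(k_n)\to\infty$, then a.a.s. $b_m(G_k)\ge c\,\mu_n(k_n)$.*
3. *If $\liminf\mu_n(k_n)>0$, then with probability bounded away from zero, $G_k\not\simeq S$.*

By the first point, the order of $\rho_{k_n}$ in Theorem 2 is attained wherever both theorems apply. Under the hypotheses of Theorem 2, $K_{k_n}$ is a.a.s. a $C(k_n/n)^{2/m}$-pilot, and the proof of this fact only needs $k_n=o(n)$. So the third point shows that, for $m=2,3$, the condition $n\eta^2\ell_n\to0$ in Theorem 1 cannot be weakened.

### 3.4 The exact range

**Corollary 1.** *Fix $2\le m<d$ and let $k_n/\ln n\to\infty$. The table gives the sequences for which each property holds a.a.s. for every law satisfying **H1** and **H2**.*

| dimension | $G_{k_n}\simeq S$ | $G_{k_n}$ homeomorphic to $S$ |
|---|---|---|
| $m=2$ | exactly $k_n=o(n^{1/2})$ | none |
| $m=3$ | exactly $k_n=o\big(n^{1/4}(\ln n)^{-3/4}\big)$ | none |
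| $m\ge4$ | none | none |

*Proof.* The middle column is the condition $\mu_n(k_n)\to0$. It is sufficient by Theorem 2. The negative statements follow from Theorem 4 applied to $\min(k_n,\lfloor n^{1/m}\ln n\rfloor)$, along a subsequence if needed. □

## 4 Conclusion and perspectives

As a method for all closed manifolds of a given dimension $m\ge2$, the estimator $G_k$ recovers the homotopy type only for $m=2$ and $m=3$, and never the homeomorphism type. These limits belong to the plug-in construction and not to the statistical problem, as [1] shows.

Two questions remain. We have not treated manifolds with boundary. Also, the upper limits on $k$ are worst-case limits, attained on cylinders. On a generic surface they may be larger.

## A Some useful lemmas

For $p\in S$, write $y-p=h_p(y)+\nu_p(y)$, with $h_p(y)$ tangent and $\nu_p(y)$ normal to $S$ at $p$. The first lemma collects standard consequences of **H1** and **H2** (see [11]).

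**Lemma 1.** *There is $r_0>0$ with the following properties. Within distance $r_0$ of any $p\in S$, the manifold is the graph of a map $\varphi_p$ over the tangent space, with $\varphi_p(0)=0$, $D\varphi_p(0)=0$ and $\|D^2\varphi_p\|\le C$. Moreover,*
$$|\nu_p(q)|\le C|q-p|^2\quad(q\in S),\qquad \big|\operatorname{dist}(y,S)-|\nu_p(y)|\big|\le C|y-p|^2\quad(|y-p|\le r_0).$$
*For $t\le r_0$, a ball of radius $t$ centered on $S$ has probability between $ct^m$ and $Ct^m$. The tube of radius $t$ deformation retracts onto $S$ by the nearest point projection.*

**Lemma 2.** *Let $\ln n\le k=o(n)$. With probability at least $1-1/n$, every ball centered on $S$ contains more than $k$ observations if its radius is $C(k/n)^{1/m}$, and at most $k$ if its radius is $c(k/n)^{1/m}$. In particular, **H3** holds for $k_n\ge C\ln n$.*

*Proof.* After halving or doubling the radii, it suffices to treat $O(n)$ deterministic balls. A binomial variable $Z$ of mean $a$ satisfies $P(Z\le a/2)\le e^{-a/8}$ and $P(Z\ge k)\le(ea/k)^k$. For suitable $C$ and $c$, both bounds are at most $n^{-3}$.

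Taking $k=\lceil\ln n\rceil$ shows that the edges of $\mathcal N(S)$ have length at most $C(\ln n/n)^{1/m}$. The second assertion, with $k$ a large multiple of $\ln n$, then gives **H3**. □

**Lemma 3.** *Almost surely:*

- *any $m+1$ observations are affinely independent;*
- *if they lie within $r_0$ of an observation $p$, so are their images by $h_p$;*
- *any $m+2$ observations with a nonempty Voronoi face are affinely independent.*

*Proof.* Flats and spheres of dimension at most $m-1$ have zero $m$-dimensional measure. Given $p$, the projections of the other nearby observations have a density. □

**Lemma 4.** *Let $\mathcal P$ be a Poisson process of intensity $nf$, and let $S'\subset S$ be a fixed set of probability $a\in(0,1/2]$. A sequence of events depending only on the points in $S'$ has probability tending to zero for $\mathcal X_n$ if and only if it does for $\mathcal P$.*

*Proof.* At a configuration with $j$ points in $S'$, the likelihood ratio is
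$$P\big(\mathrm{Poisson}(n(1-a))=n-j\big)\,/\,P\big(\mathrm{Poisson}(n)=n\big).$$
By Stirling's formula it is bounded above, and for each $M$ it is bounded below on $|j-na|\le M\sqrt n$. □

**Lemma 5.** *Let $l\ge2$, $a\in\mathbb R^l$ and $s,b\in\mathbb R$, with $|a|^2+s^2\ge1$. The set $\{v\in\mathbb R^l:|v|\le2,\ |s|v|^2+a\cdot v+b|\le t\}$ has measure at most $C_l\,t$.*

*Proof.* We may assume $|a|^2+s^2=1$. If $|s|\le1/10$, the derivative in the direction of $a$ is at least $1/2$. Otherwise the set lies in a spherical shell whose squared radii are bounded and differ by at most $20t$. Since $l\ge2$, this shell has volume $O(t)$. □

## B Proofs of Theorems 1 and 2

Let $\eta$ be as in Theorem 1 and put $r=\sqrt\eta$. By Lemma 1 we can fix $\delta=B\eta$, with $B\ge1$ constant, such that
$$\big|\operatorname{dist}(y,S)-|\nu_p(y)|\big|\le\delta\qquad(p\in S,\ |y-p|\le10r).\tag{1}$$
We use the tubes, slabs and complexes
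$$U_j=\{\operatorname{dist}(\cdot,S)\le j\delta\},\qquad\Sigma_p(j)=\{|\nu_p|\le j\delta\},\qquad\mathcal T_j=\mathcal N(U_j).$$

Here a *sliver* means a member of $\mathcal T_5$ with $m+2$ points. Let $N_0$ and $N_1$ count the members of $\mathcal T_7$ with $m+1$ and $m+2$ points. Let $N_2$ count the pairs of $(m+2)$-point members of $\mathcal T_7$ that have exactly $m+1$ points in common.

Let $\mathcal A$ be the event that the conclusions of Lemma 3 hold and every point of $S$ is within $r$ of an observation. For $A$ large, Lemma 2 gives $P(\mathcal A)\ge1-1/n$. In Sections B.1 and B.2 we assume $\mathcal A$, and $W$ is any $\eta$-pilot.

### B.1 Local structure

**Lemma 6.** *Let $p,q$ be observations with $|p-q|\le4r$, let $y\in\operatorname{Vor}(q)$, and let $1\le j\le7$.*

- *If $y\in U_j$, then $|y-q|\le2r$ and $y\in\Sigma_p(j+1)$.*
- *If $y\in\Sigma_p(j)$, then $|y-q|\le2r$ and $y\in U_{j+1}$.*

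*Proof.* A point of $U_8$ is within $r+8\delta<2r$ of an observation. With (1), this gives the first claim. In the second case, the segment $[q,y]$ lies in $\operatorname{Vor}(q)\cap\Sigma_p(j)$. A point of it at distance exactly $2r$ from $q$ would lie in $U_8$ by (1), which is impossible. So $|y-q|\le2r$, and (1) applies. □

In particular, the members of $\mathcal T_7$ have diameter at most $4r$.

Let $\sigma$ consist of $m+1$ observations within $4r$ of an observation $p$. Let $E(\sigma)$ be the affine space of points equidistant from $\sigma$. By Lemma 3, it is the graph of an affine map from the normal space at $p$ to the tangent space.

We will use the following *first contact argument*. Follow a segment of $E(\sigma)\cap\Sigma_p(j)$ that starts in $\operatorname{Vor}(\sigma)$. At the first point where a further observation $z$ is as close as $\sigma$, Lemma 6 gives $\sigma\cup\{z\}\in\mathcal T_{j+1}$.

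**Lemma 7.** *Let $\zeta$ be a continuous map from the normal ball $\{|\nu|\le2\delta\}$ at $p$ to the tangent space, with $|\zeta|\le6r$. Then $W$ meets the graph of $\zeta$.*

*Proof.* For tangent $u$ with $|u|\le7r$, put $y(u)=\gamma(p+u+\varphi_p(u))$. Then $|h_p(y(u))-u|\le r$, and $y(u)\in\Sigma_p(2)$ by (1). So
$$u\mapsto u-h_p(y(u))+\zeta(\nu_p(y(u)))$$
maps this ball continuously to itself. A Brouwer fixed point gives the result. □

**Lemma 8.** *Every member of $\mathcal T_3$ with at most $m+2$ points is contained in a sliver or in an $m$-simplex of $\mathcal G(W)$.*

*Proof.* Let $y\in\operatorname{Vor}(\sigma)\cap U_3$ and $p\in\sigma$. The slice $\operatorname{Vor}(p)\cap\{\nu_p=\nu_p(y)\}$ lies in $\Sigma_p(4)$, so it is a bounded polytope of an $m$-plane. Take a vertex $y'$ of its face cut out by $\operatorname{Vor}(\sigma)$. The set $\sigma'$ of observations nearest to $y'$ contains $\sigma$, belongs to $\mathcal T_5$, and has at least $m+1$ points.

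Suppose that $\sigma$ lies in no sliver. Then $\sigma'$ has $m+1$ points, and by first contact $E(\sigma')\cap\Sigma_p(4)\subset\operatorname{Vor}(\sigma')$. By Lemmas 6 and 7, $W$ meets this set. □

Now let $\tau$ be a set of $m+2$ observations of diameter at most $4r$, and let $p\in\tau$. There are coefficients with
$$\sum_{q\in\tau}\lambda_q=0,\qquad\sum_{q\in\tau}\lambda_qh_p(q)=0,$$
all nonzero by Lemma 3. Their signs split $\tau$ into nonempty parts $\tau_+$ and $\tau_-$. The function
$$\Phi(y)=\sum_{q\in\tau}\lambda_q|y-q|^2$$
is affine and depends only on $\nu_p(y)$. On $E(\tau\setminus q)$,
$$\Phi(y)=\lambda_q\big(|y-q|^2-|y-q'|^2\big),\qquad q'\in\tau\setminus q.\tag{2}$$

**Lemma 9.** *Every facet of an $(m+1)$-simplex $\tau$ of $\mathcal G(W)$ is a facet of a sliver.*

*Proof.* Any two vertices of $\tau$ lie in a common facet, so $\tau$ has diameter at most $4r$. For each $q\in\tau$ take $y_q\in W\cap\operatorname{Vor}(\tau\setminus q)\subset\Sigma_p(2)$. By (2), $\lambda_q\Phi(y_q)\ge0$. Hence $\Phi$ vanishes at some $|\nu|\le2\delta$, and by (2) some point of $\Sigma_p(2)$ is equidistant from all of $\tau$. Apply first contact to the segment from $y_q$ to this point. □

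**Lemma 10.** *Suppose $N_2=0$, and let $\tau$ be a sliver.*

1. *A member of $\mathcal T_5$ that contains $\tau_+$ or $\tau_-$ is a subset of $\tau$.*
2. *$\mathcal G(W)$ contains all the facets $\tau\setminus q$ with $q\in\tau_+$, or all those with $q\in\tau_-$.*

These two families play the role of the upper and lower facets used in codimension one in [4].

*Proof.* Put $L_q=E(\tau\setminus q)\cap\Sigma_p(6)\cap\{\lambda_q\Phi\ge0\}$. This set is convex and contains a point of $\operatorname{Vor}(\tau)\cap U_5$. By (2), on $L_q$ the vertex $q$ is not closer than $\tau\setminus q$.

Every observation outside $\tau$ is strictly farther than $\tau\setminus q$ on all of $L_q$. Otherwise, first contact with such an observation would give a second $(m+2)$-point member of $\mathcal T_7$ containing $\tau\setminus q$. In particular $L_q\subset\operatorname{Vor}(\tau\setminus q)$.

For the first claim, let $y\in\operatorname{Vor}(\tau_+)\cap U_5\subset\Sigma_p(6)$. Put $x_q=|y-q|^2-\operatorname{dist}(y,\mathcal X_n)^2$. These numbers are nonnegative and vanish on $\tau_+$. If they all vanish, $y$ lies in every $L_q$ and its nearest observations are those of $\tau$.

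Otherwise $\Phi(y)=\sum_{q\in\tau_-}\lambda_qx_q<0$. For $q\in\tau_-$, let $y_q$ be the point of $L_q$ with the same normal coordinate as $y$. Then
$$y=\sum_{q\in\tau_-}\frac{\lambda_qx_q}{\Phi(y)}\,y_q.$$
Indeed, both sides have the same normal coordinate and, by (2), the same differences of squared distances to the points of $\tau$. The right side is a convex combination. An observation outside $\tau$ is strictly farther than $\tau_+$ at each $y_q$, hence also at $y$. The case of $\tau_-$ is symmetric.

For the second claim, take $q\in\tau_+$ and $q'\in\tau_-$. The sets $L_q$ and $L_{q'}$ are graphs over the parts $\{\Phi\ge0\}$ and $\{\Phi\le0\}$ of the normal ball, and they agree over $\{\Phi=0\}$. Their union is a continuous graph, which meets $W$ by Lemmas 6 and 7. So for every such pair, one of the two facets belongs to $\mathcal G(W)$. The claim follows. □

### B.2 The homotopy type

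**Lemma 11.** *If $N_2=0$, then $G(W)\simeq S$.*

*Proof.* Each point of $U_5$ has at most $m+2$ nearest observations, and these are affinely independent. So the members of $\mathcal T_5$ are cells of the Delaunay subdivision, and $\mathcal T_5$ is embedded in $\mathbb R^d$. We identify its subcomplexes with their polyhedra.

Let $G'$ be the $m$-skeleton of $\mathcal G(W)$, and let $F$ be the union of $G'$ and all the slivers. By Lemma 8, $\mathcal T_3\subset F$. By (1), a simplex of diameter at most $4r$ with vertices on $S$ lies in $U_2$. We thus have an inclusion $\iota:F\to U_3$.

*Step 1: retracting the slivers.* Let $\tau$ be a sliver. By Lemma 10 we may suppose that $G'$ contains all $\tau\setminus q$ with $q\in\tau_-$. These facets contain every face that does not contain $\tau_-$. A face of $\tau$ in $G'$ that contains $\tau_-$ lies in an $m$-simplex of $G'$, which is a facet of $\tau$ by Lemma 10. So $G'\cap\tau$ is a nonempty union of facets.

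Call $\tau$ *full* if all its facets are in $G'$. Remove from $G'$ one open facet of each full sliver, and call the result $Z$. Slivers share no facets, so each $Z\cap\tau$ is a nonempty union of some but not all facets. It is therefore a cone, and $\tau$ deformation retracts onto it.

By Lemma 10, $\tau$ meets another sliver only in a face containing neither $\tau_+$ nor $\tau_-$. Such a face belongs to $Z$. Hence the union of $Z$ with any family of slivers deformation retracts onto $Z$. This applies to $F$, and to the union $G''$ of $G'$ with the full slivers.

*Step 2: $\iota$ is a homotopy equivalence.* Enlarge the compact sets $\operatorname{Vor}(p)\cap U_3$ to open subsets of $U_3$ that have the same nerve and lie within $3r$ of $p$. A partition of unity gives a map $\beta:U_3\to\mathcal T_3\subset F$. It sends $\operatorname{Vor}(\sigma)\cap U_3$ into the closed star of $\sigma$ in $\mathcal T_3$, and it moves points by at most $3r$. Projecting the straight-line homotopy to $S$ shows that $\iota\beta$ is homotopic to the identity.

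Next, send the barycenter of each $\sigma\in Z\subset\mathcal T_1$ to a point of $\operatorname{Vor}(\sigma)\cap U_1$, and extend linearly on the barycentric subdivision. Call this map $\alpha$. For $p\in\sigma_0$, the simplex of a chain $\sigma_0\subset\dots\subset\sigma_j$ is sent into the convex set $\operatorname{Vor}(\sigma_0)\cap\Sigma_p(2)\subset U_3$.

Both $\beta\alpha$ and the inclusion $Z\to F$ send this simplex into the closed star of $\sigma_0$ in $\mathcal T_3$. This star is contractible, and it can only shrink when we pass to a subchain. Two maps with a common contractible carrier are homotopic [6, Lemma 10.1]. By Step 1, $\beta\alpha$ is then a homotopy equivalence.

So $\beta$ has a left and a right homotopy inverse. It follows that $\iota$ is a homotopy equivalence, and $G''\simeq F\simeq U_3\simeq S$.

*Step 3: $G(W)=G''$.* The full slivers belong to $\mathcal G(W)$. Conversely, let $\tau$ be an $(m+1)$-simplex of $\mathcal G(W)$. Its boundary is a cycle of $F$ that bounds in $U_3$. By Step 2 it is, modulo 2, a sum of boundaries of slivers. These boundaries have $m+2$ facets each and no facet in common, so $\tau$ is itself a sliver. Finally, an $(m+2)$-simplex of $\mathcal G(W)$ would contain two slivers with a common facet. □

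### B.3 Counting the slivers

**Lemma 12.** *We have $E[N_0\mathbf 1_{\mathcal A}]\le Cn$, $E[N_1\mathbf 1_{\mathcal A}]\le Cn\eta$ and $E[N_2\mathbf 1_{\mathcal A}]\le Cn\eta^2\ell_n$.*

*Proof.* For $i\in\{0,1,2\}$ we count tuples made of $\sigma=\{p,p_1,\dots,p_m\}$ and $i$ further observations. Each further observation lies with $\sigma$ on an empty sphere centered in $U_7$. For $i=0$ we take one such sphere through $\sigma$. On $\mathcal A$, the radii are at most $2r$.

*Reduction to a volume.* Put $L_0=28B\varepsilon$, so that $7\delta\le L_0/4$. Let $L=2^jL_0$, with $j\ge0$, be the least such number that bounds the radii. Then $L\le Cr$, and the tuple lies within $2L$ of $p$.

If $j\ge1$, there is an empty ball of radius $L/4$ centered on $S$ within $2L$ of $p$. It contains one of boundedly many balls of radius $L/8$ centered on a fixed net of $S$. Given the tuple, this has probability at most $C\exp(-c2^{jm})$. The same bound is trivial for $j=0$.

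Write the tangent coordinates of the tuple at $p$ as $0,Lu_1,\dots,Lu_m$ and $Lv_1,\dots,Lv_i$. Write the center of one of the spheres as $p+L\zeta+\nu$, with $|\zeta|\le1$ and $|\nu|\le8\delta$. On $S$, this sphere has the equation
$$|u|^2-2\zeta\cdot u=w(u),\qquad w(u)=L^{-2}\big(2\nu\cdot\varphi_p(Lu)-|\varphi_p(Lu)|^2\big).\tag{3}$$
We have $w(0)=0$ and $\|w\|_{\mathcal C^2}\le C\eta$ on $\{|u|\le2\}$.

Let $V_i$ bound the Lebesgue measure of the tuples $(u,v)$ for which such spheres exist. Then
$$E[N_i\mathbf 1_{\mathcal A}]\le Cn\sum_{j\ge0}2^{jm(m+i)}e^{-c2^{jm}}V_i\le CnV_i.$$
Clearly $V_0\le C$.

Let $\zeta_0$ be the circumcenter of $0,u_1,\dots,u_m$. By (3), $2(\zeta_0-\zeta)$ is the gradient of the affine interpolant of $w$ at these points. A further point $v$ of the sphere satisfies
$$\big||v|^2-2\zeta_0\cdot v\big|\le C(\eta+|\zeta-\zeta_0|).\tag{4}$$

*The case $m=2$.* We use the circumradius bound for interpolation (see [12]). Consider the vertex with the largest angle $\vartheta$, and let $a$ be the length of the longest side. Along the two sides at this vertex, the derivatives of $w$ and of its interpolant differ by at most $C\eta a$. So their gradients differ there by at most $C\eta a/\sin\vartheta=2C\eta|\zeta_0|$.

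Thus $|\zeta-\zeta_0|\le C\eta(1+|\zeta_0|)$. Since $|\zeta|\le1$, this gives $|\zeta-\zeta_0|\le C\eta$. By (4) and Lemma 5, $V_i\le C\eta^i$.

*The case $m\ge3$.* Let $\theta$ be the least singular value of $(u_1,\dots,u_m)$. Then $|\zeta-\zeta_0|\le C\eta/\theta$. By (4) and Lemma 5, each further point ranges over a set of measure at most $C\min(1,\eta/\theta)$.

We claim that, for $t\ge\eta$, the admissible $(u_1,\dots,u_m)$ with $\theta\le t$ have measure at most $Ct^2$. Take a unit vector $(a_l)$ with $|\sum a_lu_l|\le t$. By (3), $\big|\sum a_l|u_l|^2\big|\le Ct$. So one of the vectors $(u_l,|u_l|^2)\in\mathbb R^{m+1}$ is within $Ct$ of the span of the other $m-1$.

Fix these other vectors. The orthogonal complement of their span contains orthonormal vectors $(e,0)$ and $(a,s)$. Writing $u_l=\xi e+u'$ with $u'\perp e$, we get
$$|\xi|\le Ct,\qquad\big|s|u'|^2+a\cdot u'+s\xi^2\big|\le Ct.$$
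Lemma 5 in dimension $m-1\ge2$ proves the claim.

Summing over dyadic values $t\in[\eta,C]$ gives
$$V_i\le C\eta^2+C\sum_tt^2(\eta/t)^i.$$
This is $O(\eta)$ for $i=1$ and $O(\eta^2\ln n)$ for $i=2$. □

### B.4 End of the proofs

*Proof of Theorem 1.* By Lemmas 11 and 12, the failure probability is at most $1/n+Cn\eta^2\ell_n$. The second term dominates. □

*Proof of Theorem 2.* Put $\eta=C_1(k_n/n)^{2/m}$ with $C_1$ large. We first show that $K_{k_n}$ is a.a.s. an $\eta$-pilot. By Lemma 2, a.a.s. the simplices of $\mathcal D_{k_n}$ have diameter at most $C(k_n/n)^{1/m}$. By Lemma 1, they lie within $\eta$ of $S$.

A partition of unity gives a map from $S$ to the abstract complex $\mathcal N(S)$. It sends $x$ into a simplex whose vertices are within $C(\ln n/n)^{1/m}$ of $x$. A simplicial approximation on a triangulation of $S$ has the same property, and takes its values in the $m$-skeleton. By **H3** and Lemma 3, the simplices of this skeleton lie in $K_{k_n}$. This provides the map $\gamma$.

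Since $k_n=o(\sqrt n)$, we have $\eta\le n^{-1/m}$, and Theorem 1 gives the first point.

The number of $m$-simplices of $\mathcal G_{k_n}$ is at most $N_0$. By Lemma 8 applied to single observations, it is at least $(n-(m+2)N_1)/(m+1)$. By Lemma 9, at most $(m+2)N_1$ of them are facets of an $(m+1)$-simplex. Lemma 12 concludes. □

## C Proofs of Theorems 3 and 4

In this section $d=m+1$.

### C.1 Traps

**Definition 5** (Trap). *A trap is a pair $(Y,\tau)$ of disjoint sets of observations such that:*

- ***(T1)*** *$\tau$ is an $(m+1)$-simplex whose closed circumscribed ball contains no other observation;*
- ***(T2)*** *$Y$ affinely spans $\mathbb R^{m+1}$, and at each point of $\operatorname{conv}\tau$ that has at least $m+1$ nearest points in $Y$, the observations outside $Y$ are strictly farther than these.*

*It has type 1 if $Y$ has $m+2$ points and its circumcenter is interior to $\operatorname{conv}\tau$. It has type 2 if $Y=\sigma\cup\{z_+,z_-\}$, where $\sigma$ is an $m$-simplex whose Voronoi face relative to $Y$ is a segment of positive length interior to $\operatorname{conv}\tau$.*

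**Lemma 13.** *Let $(Y,\tau)$ be a trap with $\tau\in\mathcal D_k$. In type 1, $Y\in\mathcal G_k$. In type 2, $G_k$ has a cavity contained in $\operatorname{conv}Y$.*

*Proof.* By (T1), $\operatorname{conv}\tau$ is a cell of the Delaunay subdivision. So $K_k$ contains its boundary and misses its interior. By (T2), if a Voronoi edge of $Y$ meets this boundary, the dual $m$-simplex belongs to $\mathcal G_k$.

In type 1, $Y$ is a Delaunay simplex by (T2). Its $m+2$ Voronoi edges, relative to $Y$, are rays from an interior point of $\operatorname{conv}\tau$. So all its facets are kept, and $Y$ is kept too.

In type 2, $Y$ is not cospherical, so its Delaunay cells are simplices. Let $\Omega$ be the union of the $(m+1)$-dimensional ones whose circumcenter is interior to $\operatorname{conv}\tau$. By (T2) they are Delaunay cells of the whole sample. They include $\sigma\cup\{z_+\}$ and $\sigma\cup\{z_-\}$.

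The Voronoi edge of a boundary facet of $\Omega$ starts in the interior of $\operatorname{conv}\tau$ and leaves it. Hence $\partial\Omega\subset G_k$.

On the other hand, $\operatorname{Vor}(\sigma)$ misses $K_k$. So neither $\sigma$ nor its two cofaces belong to $\mathcal G_k$. The barycenter of $\sigma$ is therefore a point of $\Omega\setminus G_k$, and its component in the complement of $G_k$ stays in $\Omega$. □

### C.2 Construction of the trapped set

Take orthonormal coordinates at a point $x\in S$, the last one being normal. Near $x$, the points of $S$ are $(\varepsilon u,\varepsilon^2\psi(u))$ with $u\in\mathbb R^m$. Let $Q$ be half the second fundamental form at a fixed point $x_0$. With a continuous choice of frames, $\psi\to Q$ in $\mathcal C^1$ on bounded sets as $x\to x_0$ and $\varepsilon\to0$.

We assume that $Q$ is not proportional to $|u|^2$, and we call $(u,Q(u))$ the *lift* of $u$. A quadratic polynomial that vanishes on an open piece of a sphere is a multiple of the equation of that sphere. So $Q$ is not affine on any such piece.

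**Lemma 14.** *There is a unit vector $e\in\mathbb R^m$ with the following property. Fix $T\in\mathbb R$, $M>|T|$ and a small enough $\kappa>0$. Suppose that $\varepsilon$ and the $\mathcal C^1$ norm of $\psi-Q$ on $\{|u|\le2\}$ are small enough, and let $\varepsilon^2\le s\le\varepsilon^{1/2}$.*

*Then there are sets $\mathcal Y_1\subset(\mathbb R^m)^{m+2}$ and $\mathcal Y_2\subset(\mathbb R^m)^{m+3}$, of measure at least $cs$ and $cs^2\ell_n$, such that the corresponding sets $Y\subset S$ span $\mathbb R^{m+1}$ and satisfy:*

1. *Each point has $0.9\le|u|\le1.1$, $u\cdot e\ge0.6$, and last coordinate $|u^{(m)}|\ge2\kappa$.*
2. *If $(\varepsilon\zeta,t)$ has at least $m+1$ nearest points in $Y$ and $|t|\le Ms$, then $|\zeta|\le\kappa$.*
3. *For $\mathcal Y_1$, the circumcenter of $Y$ lies in $\{|t-Ts|<\kappa s\}$. For $\mathcal Y_2$, the Voronoi face, relative to $Y$, of the first $m+1$ points is a segment of positive length in this slab. Its horizontal projection has length at most $Cs\,\varepsilon^{3/4}$.*

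We call these sets $Y$ *seeds* of type 1 and 2. The point or segment in the third item is the *core* of the seed.

*Proof.* We treat type 2 first.

*Step 1: reference points.* We choose $\omega_0,\dots,\omega_m,\omega_+,\omega_-$ on the cap $\{|u|=1,\ u\cdot e>2/3\}$, with nonzero last coordinates, such that:

- (a) any $m+1$ of them, except possibly $\omega_0,\dots,\omega_m$, are affinely independent;
- (b) the lifts of $\omega_0,\dots,\omega_m$ span a hyperplane that strictly separates the lifts of $\omega_+$ and $\omega_-$;
- (c) if $m\ge3$, then $\omega_0,\dots,\omega_m$ lie in $H=\{u\cdot e=3/4\}$.

For $m=2$, take any $e$ and three generic points of the arc. On the circle, $Q$ minus its affine interpolant is a nonzero trigonometric polynomial of degree two. It has at most four zeros with multiplicity, so one of the three points is a simple zero. Take $\omega_\pm$ close to this zero, one on each side.

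For $m\ge3$, take $e$ orthogonal to two eigenvectors of $Q$ with different eigenvalues. Then $Q$ is not affine on the $(m-2)$-sphere $H\cap\{|u|=1\}$. So the lifts of generic points $\omega_0,\dots,\omega_m$ of this sphere span $H\times\mathbb R$. Take $\omega_\pm$ generic in the cap, one on each side of $H$.

The points $u_0,\dots,u_m,u_\pm$ will be taken within a small fixed distance $\chi$ of the reference points. This gives the first item.

*Step 2: the Voronoi edge.* Put $t_0=Ts$ and
$$g(u)=|u|^2+\varepsilon^2\psi(u)^2-2t_0\psi(u).$$
This function is $\mathcal C^1$-close to $|u|^2$. Up to a term independent of $u$, the squared distance from $(\varepsilon\zeta,t)$ to the point of $S$ with coordinate $u$ is
$$\varepsilon^2\big[g(u)-2(t-t_0)\psi(u)-2\zeta\cdot u\big].$$

Let $\sigma=(u_0,\dots,u_m)$ have $\Delta=\det(1,u_i)_{0\le i\le m}\ne0$. Let $I_\sigma$ denote affine interpolation at $\sigma$, and put $\tilde g=g-I_\sigma g$ and $\tilde\psi=\psi-I_\sigma\psi$. The line equidistant from $\sigma$ is given by
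$$2\zeta(t)=\nabla I_\sigma g-2(t-t_0)\nabla I_\sigma\psi.\tag{5}$$
On this line, the point $u$ is not closer than $\sigma$ if and only if
$$\tilde g(u)-2(t-t_0)\tilde\psi(u)\ge0.\tag{6}$$

The product $\Delta\,\tilde\psi(u)$ is the determinant with rows $(1,v,\psi(v))$, for $v=u_0,\dots,u_m,u$. By (b), $\tilde\psi(u_+)$ and $\tilde\psi(u_-)$ therefore have opposite signs and modulus at least $c/|\Delta|$. By Cramer's rule, $|\nabla I_\sigma\psi|\le C/|\Delta|$.

Call $\sigma$ *centered* if $|\Delta|\ge\varepsilon^{1/4}$ and the coefficients of $I_\sigma g-1$ are smaller in modulus than a constant $\chi'\ll\chi$. For centered $\sigma$, the function $\tilde g$ is $\mathcal C^1$-close to $|u|^2-1$. Since $s/|\Delta|\le\varepsilon^{1/4}$, radial integration shows that the conditions
$$0<\tilde g(u_\pm)<c\kappa s/|\Delta|$$
leave each of $u_\pm$ a set of measure at least $cs/|\Delta|$.

For such points, (6) defines an interval around $t_0$ whose ends are at distance less than $\kappa s$ from $t_0$. By (5), the horizontal length of the corresponding segment is at most $C\varepsilon s/|\Delta|\le Cs\,\varepsilon^{3/4}$. This proves the third item, for a set of tuples of measure at least
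$$cs^2\int_{\sigma\text{ centered}}\Delta^{-2}\,d\sigma.\tag{7}$$

*Step 3: the logarithm.* For $m=2$, every $\sigma$ close enough to the reference triangle is centered. So (7) is at least $cs^2$.

For $m\ge3$, fix $u_1,\dots,u_m$ within a much smaller constant distance of $\omega_1,\dots,\omega_m$. Let $J$ be the affine function equal to $g$ at these points and to $1$ at the origin. Since $0\notin H$, $J$ is close to the constant $1$. Let $\Lambda(u)$ be the affine function obtained by replacing $u_0$ with $u$ in $\Delta$. Then
$$I_\sigma g=J+\frac{(g-J)(u_0)}{\Lambda(u_0)}\,\Lambda.$$
So $\sigma$ is centered as soon as $|\Lambda(u_0)|\ge\varepsilon^{1/4}$ and $|(g-J)(u_0)|\le c|\Lambda(u_0)|$.

The map $(\Lambda,g-J)$ is $\mathcal C^1$-close to $u\mapsto(a(u\cdot e-3/4),\,|u|^2-1)$, with $a\neq0$ fixed. The latter vanishes at $\omega_0$ and has rank two there. Complete it with $m-2$ linear coordinates and apply the inverse function theorem. The image under $(\Lambda,g-J)$ of Lebesgue measure on $\{|u-\omega_0|<\chi\}$ then has density at least $c$ on a fixed square $[-b,b]^2$.

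The integral in (7) is thus at least
$$c\int_{\varepsilon^{1/4}}^b\theta\cdot\theta^{-2}\,d\theta\ge c\ln n.$$

*Step 4: the second item.* Apply (5) to any $m+1$ points of $Y$ other than $\sigma$. By (a), their reference points are affinely independent, with circumcenter $0$. By continuity, $|\zeta(t)|\le\kappa$ for $|t|\le Ms$, once $\chi$ and $\varepsilon$ are small. The Voronoi edge of $\sigma$ has both ends on such lines, at heights in this range. So it satisfies the same bound.

*Type 1.* Take $m+2$ generic reference points on the cap. Any $m+1$ of them are affinely independent, and so are their $m+2$ lifts. Steps 2 and 4 apply with a single further point and with $|\Delta|$ of order one. They give a set of measure at least $cs$. □

We take $\kappa\le1/10$ and record a consequence. Let $y=(\varepsilon\zeta,t)$ be as in the second item, and let $q\in S$ with $|q-x|=a\varepsilon$. By Lemma 1,
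$$\big|\varepsilon^{-2}(|q-y|^2-|x-y|^2)-a^2\big|\le0.2\,a+CMs\,a^2.$$
So $\varepsilon^{-2}(|q-y|^2-|x-y|^2)$ is at most $1.43+o(1)$ for $q\in Y$, and at least $1.51-o(1)$ when $a\ge4/3$. Therefore:

$(\ast)$ *Condition (T2) holds if $\operatorname{conv}\tau\subset\{|t|\le Ms\}$ and the seed points are the only observations within $4\varepsilon/3$ of $x$.*

Finally, call $m+2$ points of $\mathbb R^m$ a *pattern* if their lifts are affinely independent and $0$ is interior to their convex hull. The lifted simplex then has an interior point $(0,T)$. For some $M$ and all small $\kappa$, every close enough simplex lies in $\{|t|\le M\}$ and contains in its interior the box
$$\{|\zeta|\le\kappa,\ |t-T|\le\kappa\}.\tag{8}$$

### C.3 Proof of Theorem 3

Let $x_0$ be a point given by **H4**. We choose a pattern on the sphere $\{|u|^2+4u\cdot e=3\}$, in its part $u\cdot e\le1/4$. Take the $m$ vertices of a regular simplex inscribed in the section $u\cdot e=1/4$, the pole $-(2+\sqrt7)e$, and one more generic point. All of them satisfy $\sqrt2\le|u|<4.7$.

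Apply Lemma 14 with $s=\varepsilon^2$ and the constants $T,M,\kappa$ of this pattern. For $x$ in a small fixed neighborhood of $x_0$, consider the following event. The ball of radius $20\varepsilon$ around $x$ contains exactly a seed $Y$ and a set $\tau$ of $m+2$ points, whose coordinates $u$ are within a small fixed distance of the pattern.

On this event $(Y,\tau)$ is a trap. The core is interior to $\operatorname{conv}\tau$ by (8), and (T2) follows from $(\ast)$. It remains to check (T1). On $S$, the sphere circumscribed to $\tau$ has the equation
$$|u|^2+\varepsilon^2\psi(u)^2-2\zeta\cdot u-2t\psi(u)-b=0.$$
The parameters $(\zeta,t,b)$ solve a linear system close to a nonsingular one whose solution is $(-2e,0,3)$. So they are close to this solution. The seed is outside the ball, because $|u|^2+4u\cdot e-3\ge0.21$ at its points. By Lemma 1, a point of $S$ at distance $a\varepsilon\ge20\varepsilon$ from $x$ has power at least $\varepsilon^2(a^2/2-5a-4)>0$ with respect to the sphere. So (T1) holds.

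The set $Y\cup\tau$ has at most $2m+5$ points, all within $5\varepsilon$ of $x$. They are closer to one another than to any other observation. Hence $\tau\in\mathcal D_k$ for every $k\ge2m+4$.

For the Poisson process, the event has probability at least $c\varepsilon^2$ in type 1 and $c\varepsilon^4\ell_n$ in type 2. We can place $cn$ disjoint balls of radius $20\varepsilon$ in the neighborhood, and the corresponding events are independent. The expected numbers of successes are at least
$$c\,n^{1-2/m}\qquad\text{and}\qquad c\,n^{1-4/m}\ell_n.$$

When such a mean tends to infinity, the count is a.a.s. at least half of it. When it is bounded below, the count is positive with probability bounded away from zero. Lemma 4 transfers both statements to $\mathcal X_n$. Different seeds have disjoint convex hulls, so Lemma 13 concludes. □

### C.4 Proof of Theorem 4

We use empty balls that almost fill the cylinder and cut it along thin strips. Such balls were used in [9] to count the Delaunay edges of a random sample of a cylinder.

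Put
$$r=c_1(k_n/n)^{1/m},\qquad s=r^2,\qquad w=\frac1{nr^{m-1}}.$$
By Lemma 2, we can choose $c_1$ so that a.a.s. any two observations within distance $3r$ are mutual $k_n$-nearest neighbors. We have $w\ll\varepsilon\ll r$ and $\varepsilon^2\le s\le\varepsilon^{1/2}$. Since $k_n\le\varepsilon^{-1}\ln n$, we also have
$$\frac{s\,\varepsilon^{3/4}}w\le C\varepsilon^{7/4}k_n^{(m+1)/m}\le C\varepsilon^{1/4}(\ln n)^{3/2}\to0.\tag{9}$$

*The configuration.* At a point $x\in\mathbb S^{m-1}\times[-1,1]$, use coordinates $(\xi,z,t)\in\mathbb R^{m-1}\times\mathbb R\times\mathbb R$, with $z$ along the axis and $t$ along the inner normal. The cylinder is $|\xi|^2+t^2=2t$, and $Q(\xi,z)=|\xi|^2/2$.

Choose a pattern on the unit sphere of $\mathbb R^m$ with no point on the last axis. A rotated regular simplex and one more generic point will do. Apply Lemma 14 with the constants of this pattern.

Let $A_x$ be the event that the points within $2\varepsilon$ of $x$ form a seed $Y$ of the chosen type. Let $z_0$ be the axial coordinate of the midpoint of its core, so that $|z_0|\le\kappa\varepsilon$. Introduce the scaled coordinates
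$$\bar\xi=\xi/r,\qquad\bar z=(z-z_0)/w,\qquad\bar t=t/r^2.$$
In these coordinates the cylinder converges locally to the graph of $Q$.

Let $R$ be the part $\{\bar t\le1,\ |\bar z|\le2\}$ of the cylinder. Its area is of order $r^{m-1}w=1/n$. It contains no seed point, since these satisfy $|z-z_0|\ge\kappa\varepsilon\gg w$.

Let $E_x$ be the event that $A_x$ holds and that $R$ contains exactly a set $\tau$ of $m+2$ points, with $(\bar\xi,\bar z)$ within a small fixed distance of the pattern. These points are at distance of order $r\gg\varepsilon$ from $x$. So, for the Poisson process, $P(E_x\mid A_x)\ge c$.

*On $E_x$, the pair $(Y,\tau)$ is a trap.* On the core, $|\bar\xi|\le\kappa\varepsilon/r\to0$, $\bar z\to0$ by (9), and $|\bar t-T|<\kappa$. So the core is interior to $\operatorname{conv}\tau$ by (8). Condition (T2) follows from $(\ast)$.

For (T1), write the power with respect to the sphere circumscribed to $\tau$ as
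$$|\xi|^2+t^2-2t+w^2\big(\bar z^2+\Lambda(\bar\xi,\bar z,\bar t)\big),$$
with $\Lambda$ affine. The function $\Lambda$ interpolates $-\bar z^2$ at the vertices of $\tau$. At the lifted pattern, $-\bar z^2=2\bar t-1$. So the coefficients of $\Lambda$ are close to those of $2\bar t-1$.

On the whole cylinder we have $\bar t\ge|\bar\xi|^2/2$, and hence the power is positive on the cylinder outside $R$. Since $w/r\to0$, the ball is asymptotic to the unit ball centered on the axis at $z_0$. By **H5**, it therefore meets $S$ only on the cylinder. This proves (T1).

Moreover $\tau$ has diameter at most $3r$. So a.a.s. all the simplices $\tau$ obtained in this way belong to $\mathcal D_k$ for every $k\ge k_n$.

*Counting.* In a small fixed patch, choose of order $n$ points $x$ whose balls of radius $2\varepsilon$ are disjoint. Let $N$ count the events $E_x$ that occur for the Poisson process. Let $q$ be the measure of the set of seeds, so that $P(A_x)$ is of order $q$. Then $EN\ge cnq$, and
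$$nq\ge c\,n(k_n/n)^{2/m}\ \text{ in type 1},\qquad nq\ge c\,\mu_n(k_n)\ \text{ in type 2}.$$

The event $E_x$ depends only on the points within $3r$ of $x$. So it is independent of all but $Ck_n$ of the others. For $x\ne x'$, we have $P(E_x\cap E_{x'})\le P(A_x)P(A_{x'})\le Cq^2$. It follows that
$$\frac{\operatorname{Var}N}{(EN)^2}\le\frac C{nq}+\frac{Ck_n}n.$$
If $nq\to\infty$, then a.a.s. $N\ge cnq$. Lemmas 4 and 13 give the first two points of the theorem.

If $nq$ is only bounded below, the same estimate gives $P(N\ge1)\ge(EN)^2/E[N^2]\ge c$. Use two separated patches, which are independent for the Poisson process. By Lemmas 4 and 13, with probability bounded away from zero, $b_m(G_k)\ge2$ for all $k\ge k_n$. Since $b_m(S)=1$, the third point follows. □

## References

[1] E. Aamari and C. Levrard. Stability and minimax optimality of tangential Delaunay complexes for manifold reconstruction. *Discrete and Computational Geometry*, 59:923–971, 2018.

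[2] C. Aaron. Using the $k$-nearest neighbor restricted Delaunay polyhedron to estimate the density support and its topological properties. Preprint, December 2012.

[3] N. Amenta and M. Bern. Surface reconstruction by Voronoi filtering. *Discrete and Computational Geometry*, 22:481–504, 1999.

[4] D. Attali, M. Clémot, B. B. Dornelas, and A. Lieutier. When alpha-complexes collapse onto codimension-1 submanifolds. arXiv:2411.10388, 2024.

[5] D. Attali and A. Lieutier. Flat Delaunay complexes for homeomorphic manifold reconstruction. arXiv:2203.05943, 2022.

[6] A. Björner. Topological methods. In *Handbook of Combinatorics*, pages 1819–1872. Elsevier, 1995.

[7] J.-D. Boissonnat and A. Ghosh. Manifold reconstruction using tangential Delaunay complexes. *Discrete and Computational Geometry*, 51:221–267, 2014.

[8] S.-W. Cheng, T. K. Dey, and E. A. Ramos. Manifold reconstruction from point samples. In *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2005.

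[9] O. Devillers, J. Erickson, and X. Goaoc. Empty-ellipse graphs. In *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2008.

[10] H. Edelsbrunner and N. R. Shah. Triangulating topological spaces. *Internat. J. Comput. Geom. Appl.*, 7:365–378, 1997.

[11] H. Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93:418–491, 1959.

[12] K. Kobayashi and T. Tsuchiya. A Babuška-Aziz type proof of the circumradius condition. *Japan Journal of Industrial and Applied Mathematics*, 31:193–210, 2014.

[13] P. Niyogi, S. Smale, and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete and Computational Geometry*, 39:419–441, 2008.

[14] S. Y. Oudot. On the topology of the restricted Delaunay triangulation and witness complex in higher dimensions. arXiv:0803.1296, 2008.

[15] J. R. Shewchuk. Better sampling bounds for restricted Delaunay triangulations and a star-shaped property for restricted Voronoi cells. arXiv:2603.19826, 2026.
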